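\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\rE{\mathrm{E}}
\def\rP{\mathrm{P}}
\def\cW{\mathcal{W}}
\def\cH{\mathcal{H}}
\def\SHF{\mathscr{Z}}
\def\eps{\varepsilon}
\def\zz{\mathbf{z}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}
\title[Universality beyond the critical window]{Universality for directed polymers in $2+1$ dimensions beyond the critical window}
\author{Claude}
\date{Autonomous unpublished manuscript}

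\begin{abstract}
We prove universality of the free energy for directed polymers in $2+1$ dimensions in the supercritical intermediate disorder regime. The weights are independent, their logarithms have exponential tails, and their variance is $\sigma^2\sim\pi\hat\beta^2/\log N$ with $\hat\beta>1$. If two environments share $K\ge2$ moments and $\hat\beta<\sqrt K$, the Wasserstein distance between their log partition functions tends to zero, with no centering or scaling. For $\hat\beta<\sqrt2$ and a smoothly averaged starting point, we identify the common law as that of the logarithm of the critical stochastic heat flow, at a coupling which diverges like $\log N$. These thresholds are sharp for the Wasserstein distance: above them, the means can separate polynomially along suitable sequences of temperatures. Inside the critical window, the same estimate gives convergence to the stochastic heat flow at rate $N^{-1+o(1)}$ for smooth functions of the averaged free energy.
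\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}
The free energy of a long directed polymer is expected to have fluctuations which forget the law of the environment. In $1+1$ dimensions, the intermediate disorder regime of \cite{AKQ14} gives a setting in which this can be proved. One lets the disorder vanish so slowly that the length of the polymer exceeds its correlation length by a power. Tracy--Widom limits in this setting were obtained in \cite{KQ18}, \cite{Ran25} and \cite{Aga25}, by exchanging the weights one at a time for those of the log--Gamma polymer. The new ingredient of \cite{Aga25} is a multiscale bound on the measure of steep paths. That bound needs neither exact formulas nor the ordering of planar paths, which suggests asking the same question in $2+1$ dimensions, where no solvable model is available for comparison.

In $2+1$ dimensions, intermediate disorder means that a polymer of length $N$ has weights of variance $\sigma^2$ with
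\begin{equation}\label{eq:regime}
\sigma^2\log N\longrightarrow\pi\hat\beta^2 .
\end{equation}
For $\hat\beta<1$ the free energy has a universal Gaussian limit \cite{CSZ17}. In a window of width $1/\log N$ around $\hat\beta=1$, averaged partition functions converge to the critical stochastic heat flow (SHF) of \cite{CSZ23}. Universality inside this window has since been extended to other models \cite{Tsa24,Sur26,DHP26}; see also \cite{BCC+26}. The counterpart of the Tracy--Widom regime is $\hat\beta>1$, where the correlation length is $N^{1/\hat\beta^2+o(1)}$. The fluctuations in this case are pointed out as a challenge in \cite[Section 1.3]{CSZ23}. The partition function is now stretched-exponentially small, and its rate of decay is known up to constants \cite{BL17,BCT25,BN26}; see \cite{BTZ26} for fractional moments. We know of no earlier universality theorem for its law when $\hat\beta>1$.

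In this work we prove two such theorems. First, $K$ moments of the weights determine the law of the free energy up to $o(1)$ when $\hat\beta<\sqrt K$. Thus finitely many moments suffice at every $\hat\beta$. Second, for $\hat\beta<\sqrt2$ the lattice is forgotten as well, and the SHF at large coupling takes over the role of the log--Gamma polymer. We also show that these thresholds cannot be raised. We do not determine the fluctuation exponent or a scaling limit. For $\hat\beta<\sqrt2$, our results reduce those questions to the same questions about the SHF.

\subsection{Polymer models}
Let $S$ be the random walk with steps uniform on $\{\pm1\}^2$. This is the simple random walk on $\bZ^2$ in the coordinates $(x_1+x_2,x_1-x_2)$. We write $\rP,\rE$ for its law and expectation, $q_t$ for its transition kernel, and $\Lambda_t=(t+2\bZ)^2$. Each site $\zz=(t,x)$ with $t\ge1$ and $x\in\Lambda_t$ carries a weight $\omega_\zz$. The partition functions are
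\[
Z_{s,t}(x,y)=\rE\Big[\prod_{j=s+1}^t\omega_{j,S_j}\mathbf 1_{\{S_t=y\}}\,\Big|\,S_s=x\Big],\qquad Z_N(x)=\sum_yZ_{0,N}(x,y),\qquad Z_N=Z_N(0).
\]
Their logarithms are the \emph{free energies}, and normalizing the path weights gives the \emph{polymer measures}. We fix a constant $B$ and let $\sigma\to0$.

\begin{assumption}\label{ass}
The weights are independent and positive, and for every site $\zz$,
\[
\bE\,\omega_\zz=1,\qquad \Var\omega_\zz=\sigma^2,\qquad \bE\exp\big(|\log\omega_\zz|/(B\sigma)\big)\le2 .
\]
\end{assumption}

The weights need not be identically distributed. The main examples are the following, where the $\xi_\zz$ are i.i.d.\ with mean $0$ and variance $1$.
\begin{itemize}
\item[] \underline{Type I}: $\omega_\zz=e^{\beta\xi_\zz}/\bE e^{\beta\xi_\zz}$, where $\bE e^{c|\xi_\zz|}<\infty$ for some $c>0$, and $\beta\sim\sigma$ is chosen to give variance $\sigma^2$.
\item[] \underline{Type II}: $\omega_\zz=1+\sigma\xi_\zz$, where $\xi_\zz$ is bounded.
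\end{itemize}
The \emph{symmetric weights} $1\pm\sigma$ are of both types. We define the correlation length
\[
L=e^{\pi/\sigma^2},
\]
so that $L=N^{1/\hat\beta^2+o(1)}$ under \eqref{eq:regime}.

A \emph{profile} is a positive $C^2$ probability density $\varphi$ on $\bR^2$ with $|\nabla\varphi|+|\nabla^2\varphi|\le C\varphi$ and $\varphi(x)\le Ce^{-c|x|}$. An example is a multiple of $\exp(-\sqrt{1+|x|^2})$. We set
\[
\varphi_r(x)=r^{-2}\varphi(x/r),\qquad Z_N(\varphi_r)=4\sum_{x\in\Lambda_0}\varphi_r(x)Z_N(x).
\]
For integrable random variables $U,V$, let $d_k(U,V)$ be the supremum of $|\bE f(U)-\bE f(V)|$ over smooth $f$ with $\|f^{(j)}\|_\infty\le1$ for $1\le j\le k$. Then $d_1$ is the Wasserstein distance, and mollification gives $d_1\le C_kd_k^{1/k}$ whenever $d_k\le1$.

In the next two theorems $A\ge2$, $\delta>0$ and a profile $\varphi$ are arbitrary. The assertion is that there exist $\delta_0,C>0$ for which the bounds hold whenever $\sigma$ is small and
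\begin{equation}\label{eq:range}
L/A\le N\le L^A,\qquad L^{1/2-\delta_0}\le r\le\sqrt N .
\end{equation}

\begin{theorem}\label{thm:match}
Fix $K\ge2$. Let $\omega$ and $\omega'$ satisfy Assumption \ref{ass}, with $\bE\,\omega_\zz^k=\bE\,\omega_\zz'^k$ for all $\zz$ and all $k\le K$. Then
\begin{align*}
d_{K+1}\big(\log Z_N(\varphi_r),\log Z'_N(\varphi_r)\big)&\le CNL^{-K+\delta},\\
d_{K+1}\big(\log Z_N,\log Z'_N\big)&\le CNL^{-K+\delta}+C\sigma^{K-1}.
\end{align*}
In particular, $d_1(\log Z_N,\log Z_N')\to0$ under \eqref{eq:regime} with $1<\hat\beta<\sqrt K$.
\end{theorem}

For $K=2$ there is no condition beyond Assumption \ref{ass}. To describe the common law, put
\[
\vartheta(N,\sigma)=\log(N/L)+4\log2+\gamma_{\mathrm{EM}}-\pi,
\]
where $\gamma_{\mathrm{EM}}$ is Euler's constant. The only fact about the SHF that we use is \cite[Theorem 1.1]{CSZ23}, in the form given in \cite[(2.5)--(2.11)]{BCT25}. It says that for Type I weights and any profile,
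\begin{equation}\label{eq:CSZ}
Z_N(\varphi_{\sqrt N})\xrightarrow{d}\SHF^\vartheta(\varphi)\qquad\text{if } N\to\infty\text{ and }\vartheta(N,\sigma)\to\vartheta\in\bR .
\end{equation}
Here $\SHF^\vartheta(\varphi)$ is the total mass at time $1$ of the SHF with coupling $\vartheta$ started from $\varphi$, written in our coordinates.

\begin{theorem}\label{thm:SHF}
Under Assumption \ref{ass}, with $\vartheta=\vartheta(N,\sigma)$,
\[
d_4\big(\log Z_N(\varphi_r),\ \log\SHF^\vartheta(\varphi_{r/\sqrt N})\big)\le CNL^{-2+\delta}.
\]
In particular, under \eqref{eq:regime} with $1<\hat\beta<\sqrt2$, there are couplings for which
\begin{equation}\label{eq:coupling}
\bE\,\big|\log Z_N(\varphi_{\sqrt N})-\log\SHF^{\vartheta(N,\sigma)}(\varphi)\big|\longrightarrow0 .
\end{equation}
\end{theorem}

In \eqref{eq:coupling} we have $\vartheta\sim(1-\hat\beta^{-2})\log N$, and each of the two logarithms diverges like a power of $N$. When $N\asymp L$, the theorem gives the rate $N^{-1+\delta}$ in \eqref{eq:CSZ}, measured by $d_4$ between the logarithms. For a fixed starting point it has the following consequence.

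\begin{corollary}\label{cor:point}
Under Assumption \ref{ass} and \eqref{eq:regime} with $1<\hat\beta<\sqrt2$, let $\delta_0>0$ be small enough and $r=L^{1/2-\delta_0}$. For any real $a_N$, any $b_N\ge\log N$ and any distribution $F$,
\[
\frac{\log Z_N-a_N}{b_N}\xrightarrow{d}F\qquad\Longleftrightarrow\qquad\frac{\log\SHF^{\vartheta(N,\sigma)}(\varphi_{r/\sqrt N})-a_N}{b_N}\xrightarrow{d}F .
\]
\end{corollary}

Our last result shows that the exponents above are the right ones.

\begin{theorem}\label{thm:sharp}
Let $K\ge2$ and $\hat\beta>\sqrt K$. Let $\omega,\omega'$ be of Type I or II. Suppose that for all small $\sigma$ their first $K$ moments agree and $|\bE\,\omega^{K+1}-\bE\,\omega'^{K+1}|\ge\sigma^{C}$. Then there is a sequence $\sigma=\sigma_N$ satisfying \eqref{eq:regime} such that
\[
|\bE\log Z_N-\bE\log Z_N'|=N^{1-K/\hat\beta^2+o(1)} .
\]
The same statement holds for $Z_N(\varphi_{\sqrt N})$. The hypothesis holds with $K=2$ for any two Type I families built from different laws of $\xi$.
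\end{theorem}

So for $\hat\beta>\sqrt2$, and any two different laws of $\xi$, \eqref{eq:coupling} fails for at least one of them along a suitable sequence. This concerns the uncentered free energy. Universality after centering and scaling may well persist.

The proofs use two ideas. In Section \ref{s:fluc} we sharpen the steep path argument of \cite{Aga25} into a Harnack inequality. It shows that the polymer stays spread over at least $L^{1-o(1)}$ sites, even after polynomially many correlation lengths. In Section \ref{s:lattice} we apply the replacement method to the lattice itself, and exchange it for a lattice of half the mesh one time step at a time. Lindeberg arguments already underlie the construction and the characterization of the SHF in \cite{CSZ23,Tsa24}. Our task is to bring the error of a typical step down to $L^{-2+o(1)}$.

\subsection*{Notation}
We write $\|\cdot\|_m$ for the $m$-th moment norm and $|\cdot|$ for the Euclidean norm. The constants $C,c$ may depend on $A,B,K,\varphi$, on the order of a moment and on fixed small exponents, and $\sigma$ is always small in terms of these. A quantity is \emph{negligible} if it is $O(L^{-D})$ for every $D$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

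\section{Fluctuations of the polymer}\label{s:fluc}
Throughout this section Assumption \ref{ass} and \eqref{eq:range} are in force. For each fixed $k$ they give
\begin{equation}\label{eq:weights}
\bE|\omega_\zz-1|^k\le C\sigma^k,\qquad \bE\,\omega_\zz^{-k}\le C,\qquad \bE\,\omega_\zz^k=1+\tbinom k2\sigma^2+O(\sigma^3).
\end{equation}
Jensen's inequality from below and the first moment from above show that $\log Z_N$ and $\log Z_N(\varphi_r)$ have all moment norms $O(N)$.

To allow union bounds, we make the environment periodic in space. We repeat the weights of a centered box whose side is an even number in $[N^3,N^5]$. This does not alter $Z_N$. In $Z_N(\varphi_r)$ it affects only starting points with $|x|\ge N^3/4$. These contribute $O(e^{-N^2})$ in mean, while the other points contribute at least $e^{-N^{3/2}}$ w.o.p. Hence the mean absolute change in the free energy is negligible. From now on the weights are periodic. The paths leaving any one point still see independent weights.

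\subsection{Short strips}
We begin with moment bounds below the correlation length. For walks without drift, \eqref{eq:mom1} is known \cite{LZ23,CZ23}. We need a small drift, so we include a proof, based on the expansion in \cite{CSZ19,CZ23}.

\begin{lemma}\label{lem:mom}
Fix $\eta\in(0,1)$ and $m\ge2$. Let $\mathbf S=(S^1,\dots,S^m)$ be independent walks whose steps lie in $\{\pm1\}^2$ and have independent coordinates and mean $w$. Let $H_n=\sum_{i<j}\sum_{t=1}^n\mathbf 1\{S^i_t=S^j_t\}$. There is $w_0>0$ such that for $|w|\le w_0$, $1\le n\le L^{1-\eta}$ and all $\mathbf x,\mathbf y$,
\begin{align}
\rE_{\mathbf x}\big[e^{(1+\eta/2)\sigma^2H_n}\big]&\le C,\label{eq:mom1}\\
T_n(\mathbf x,\mathbf y):=\rE_{\mathbf x}\big[e^{(1+\eta/4)\sigma^2H_n};\,\mathbf S_n=\mathbf y\big]&\le Cn^{-m}.\label{eq:mom2}
\end{align}
\end{lemma}
\begin{proof}
Let $\gamma=(1+2\eta/3)\sigma^2$. By the local limit theorem, two walks with a common start satisfy
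\begin{equation}\label{eq:subcrit}
\gamma\sum_{t=1}^n\rP(S^1_t=S^2_t)\le\gamma\Big(\frac{1+O(w_0^2)}{\pi}\log n+O(1)\Big)\le1-\frac\eta4 .
\end{equation}
Bound the exponential in \eqref{eq:mom1} by $\prod_{t\le n}(1+\gamma\sum_{i<j}\mathbf 1\{S^i_t=S^j_t\})$ and expand. Each term prescribes an increasing sequence of times and a colliding pair at each of them. Split the sequence into maximal runs with the same pair. Let run $i$ begin at time $a_i$ and end at time $b_i$, and put $g_i=a_i-b_{i-1}$, with $b_0=g_0=0$.

For $i\ge2$, one walk of run $i$ is absent from run $i-1$. Its increments on $(b_{i-2},a_i]$ are independent of the other walks and of all the constraints in earlier runs. So the first collision of run $i$ has conditional probability at most $C/(g_i+g_{i-1})$. The same bound holds for $i=1$. By \eqref{eq:subcrit}, summing over the later collisions of a run costs at most $4/\eta$. Therefore the expectation in \eqref{eq:mom1} is at most
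\[
1+\sum_{R\ge1}(C_1\gamma)^R\sum_{1\le g_1,\dots,g_R\le n}\ \prod_{i=1}^R\frac1{g_i+g_{i-1}} .
\]
For $0<s\le1/2$ we have $\sum_{g'\ge1}g'^{-s}/(g+g')\le(2/s)g^{-s}$ and $\sum_{g\ge1}g^{-1-s}\le2/s$. Insert the factor $(n/g_R)^s\ge1$ and sum over $g_R,\dots,g_1$ in turn. The inner sum is at most $n^s(2/s)^R$. With $s=4C_1\gamma$ the series converges and $n^s\le C$. This proves \eqref{eq:mom1}.

Choose $p$ with $(1+\eta/4)p/(p-1)=1+\eta/2$. For $h\ge0$, H\"older's inequality and \eqref{eq:mom1} give
\[
T_nh(\mathbf x)\le C\,\rE_{\mathbf x}[h(\mathbf S_n)^p]^{1/p}\le Cn^{-m/p}\Big(\sum h\Big)^{1/p}(\sup h)^{1-1/p}.
\]
The column sums of $T_n$ are bounded, by \eqref{eq:mom1} for the reversed walks. Take $h$ to be a column and use $T_n=T_{\lfloor n/2\rfloor}T_{\lceil n/2\rceil}$. Then $A_n=n^m\sup T_n$ satisfies $A_n\le CA_{\lceil n/2\rceil}^{1-1/p}$ for $n\ge2$, so it is bounded.
\end{proof}

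By \eqref{eq:weights}, the expected product of the weights along $m$ paths is at most $e^{(1+\eta/8)\sigma^2H_n}$. So for $n\le L^{1-\eta}$ and any path functional $F\ge0$, the same use of H\"older's inequality gives
\begin{equation}\label{eq:holder}
\Big\|\rE_x\Big[F(S)\prod_{t=1}^n\omega_{t,S_t}\Big]\Big\|_m\le C\,\rE_x[F(S)^p]^{1/p}.
\end{equation}
This also holds for walks run backwards in time.

Call a displacement $x\in\Lambda_t$ in time $t$ \emph{flat} if $\max(|x_1|,|x_2|)\le t^{3/4}$. Hoeffding's inequality and Stirling's formula give
\begin{equation}\label{eq:gauss}
q_t(x)\le e^{-|x|^2/2t}\ \text{ for all }x,\qquad q_t(x)\asymp t^{-1}e^{-|x|^2/2t}\ \text{ for flat }x .
\end{equation}
The negative moments in the next lemma come from convexity, as in \cite{CH02,CSZ20}. We use a variant of Marton's coupling \cite{Mar96}, so that no concentration hypothesis on the weights is needed.

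\begin{lemma}\label{lem:p2p}
Fix $\eta$ and $m$. Let $t\le L^{1-\eta}$, let $x$ be flat, and put $W=Z_{0,t}(0,x)/q_t(x)$. Let $a_\zz$ be the probability that the polymer from $(0,0)$ to $(t,x)$ visits $\zz$. Then
\[
\|W\|_m+\|1/W\|_m+\sigma^2\Big\|\sum_\zz a_\zz^2\Big\|_m\le C .
\]
\end{lemma}
\begin{proof}
The law of a bridge is unchanged by adding the drift $w=x/t$, and under this drift the endpoint $x$ has probability at least $c/t$. For large $t$ we have $|w|\le w_0$, so \eqref{eq:mom2} shows that independent bridges satisfy $\rE\, e^{(1+\eta/4)\sigma^2H_t}\le C$. For bounded $t$ this is trivial. Write $X_\zz=\log\omega_\zz$. Now $W^2\sum a_\zz^2$ is the weighted number of collisions of two bridges, and powers of $\sigma^2H_t$ are absorbed by $e^{\eta\sigma^2H_t/8}$. Hence
\[
\|W\|_m\le C,\qquad \sigma^2\Big\|W^2\sum a_\zz^2\Big\|_m\le C,\qquad \bE\Big[W^2\sum a_\zz^2(\sigma+|X_\zz|)^2\Big]\le C .
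\]
It remains to bound the negative moments. By the Paley--Zygmund and Markov inequalities, for a large constant $C$ the event
\[
G=\Big\{W\ge\tfrac12,\ \sum a_\zz^2(\sigma+|X_\zz|)^2\le C\Big\}
\]
has probability at least $c$.

Suppose that $\bP(\log W\le-s)=e^{-\cH}>0$. We couple $X$ with a field $X'$ which has the law of $X$ conditioned on this event, one site at a time. Let $\mu$ be the law of $X_\zz$, and let $h\,d\mu$ be the law of $X'_\zz$ given the earlier coordinates of $X'$. Put
\[
\cH_\zz=\int h\log h\,d\mu,\qquad\theta=\min(1,\sqrt{\cH_\zz}),\qquad\rho_\zz=1-(1-\theta)\min(1,h(X_\zz)).
\]
Using fresh randomness, set $X'_\zz=X_\zz$ with probability $1-\rho_\zz$. Otherwise draw $X'_\zz$ from the normalization of the measure $((h-1)_++\theta\min(1,h))\,d\mu$. This produces the law $h\,d\mu$.

The chain rule for entropy gives $\bE\sum\cH_\zz=\cH$. Since $\rho_\zz\le\theta+(1-h(X_\zz))_+$ and $\int(1-h)_+^2d\mu\le2\cH_\zz$, we get $\bE\sum\rho_\zz^2\le6\cH$. The weighted Pinsker inequality \cite[Theorem 2.1]{BV05} states that for $\phi\ge0$,
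\[
\int\phi\,|h-1|\,d\mu\le\Big(\frac32+\log\int e^{2\phi}d\mu\Big)\Big(\sqrt{\cH_\zz}+\frac{\cH_\zz}2\Big).
\]
Take $\phi(y)=|y|/(2B\sigma)$. The resampling measure has mass at least $\theta$, so a resampled value has absolute mean at most $C\sigma(1+\cH_\zz)$. Given all of $X$ and the earlier coordinates of $X'$, the mean of $|X_\zz-X'_\zz|$ is therefore at most $\rho_\zz(|X_\zz|+C\sigma)+C\sigma\cH_\zz$.

The function $\log W$ is convex in $X$, with gradient $(a_\zz)$. So on $G$ we have $s-\log2\le\sum a_\zz(X)|X_\zz-X'_\zz|$. Take expectations on $G$, and use Cauchy--Schwarz and $a_\zz\le1$. This gives $s-\log2\le C(\sqrt\cH+\sigma\cH)$. Thus
\[
\bP(\log W\le-s)\le Ce^{-c\min(s^2,s/\sigma)},
\]
which bounds each fixed negative moment once $\sigma$ is small.
\end{proof}

\subsection{Measure of steep paths}
Fix $\eps\in(0,1/10)$ and set
\[
n=\lfloor L^{1-\eps/2}\rfloor,\qquad\kappa_0=L^{-1/2+\eps/2},\qquad\kappa=L^{-1/2+\eps},\qquad R_0=(\kappa_0\log^2L)^{-1}.
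\]
Note that $\kappa_0^2n\sim L^{\eps/2}$. Let $\cW$ be the event that for all $0\le s<t\le N$ with $t-s\le n$, and all $x,y$,
\begin{equation}\label{eq:W}
\begin{gathered}
Z_{s,t}(y,x)\le\min\big\{L^{\eps/5},\,e^{\log^2L}q_{t-s}(x-y)\big\},\\
L^{-\eps/5}\le Z_{s,t}(y,x)/q_{t-s}(x-y)\le L^{\eps/5}\quad\text{if $x-y$ is flat}.
\end{gathered}
\end{equation}
By periodicity there are polynomially many conditions. So $\cW$ holds w.o.p., by \eqref{eq:holder}, Lemma \ref{lem:p2p} and Markov's inequality.

On $\cW$, whenever $t-s\ge n/4$,
\begin{align}
\log Z_{s,t}(y,x)&\le-\frac{|x-y|^2}{2(t-s)}+C\,\frac{t-s}n\log^2L,\label{eq:up}\\
\log Z_{s,t}(y,x)&\ge-\frac{|x-y|^2}{2(t-s)}-C\,\frac{t-s}n\log^2L\qquad\text{if }|x-y|\le(t-s)n^{-1/3}.\label{eq:low}
\end{align}
To see this, cut $[s,t]$ into pieces with lengths in $[n/4,n]$. For \eqref{eq:up}, convolve the upper bounds in \eqref{eq:W}. For \eqref{eq:low}, force the path through a lattice point nearest to the straight line at each cut. In both cases finish with \eqref{eq:gauss}.

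The following dyadic argument is that of \cite[Section 2]{Aga25}, which in turn follows \cite{BSS19}. The input there is a bound on each individual weight. Using \eqref{eq:up} and \eqref{eq:low} in its place, we reach almost diffusive slopes.

\begin{proposition}\label{prop:steep}
Let $n<t\le N$ and $|x-y|\le3\kappa_0t$. Let $J$ be the least integer with $t2^{-J}\le n$, and let $t_j=\lfloor t2^{j-J}\rfloor$. On $\cW$, the polymer measure $\bQ$ from $(0,y)$ to $(t,x)$ satisfies
\[
\bQ\big(|S_{t-t_0}-x|>t_0/R_0\big)\le e^{-c\kappa_0^2n}.
\]
Consequently, for all $x'\in\Lambda_t$ with $|x'-x|\le R_0$,
\begin{equation}\label{eq:harnack}
Z_{0,t}(y,x)\le L^{\eps/2}Z_{0,t}(y,x').
\end{equation}
\end{proposition}
\begin{proof}
Let $w_j=(S_{t-t_j}-x)/t_j$, so that $|w_J|\le3\kappa_0$. Condition on a value of $w_{j+1}$ with $|w_{j+1}|\le n^{-1/3}$. The probability of a given value of $w_j$ is a product of two partition functions divided by a third. By \eqref{eq:up} and \eqref{eq:low} it is at most
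\[
\exp\Big(C\,\frac{t_{j+1}}n\log^2L-\frac{t_jt_{j+1}}{2(t_{j+1}-t_j)}|w_j-w_{j+1}|^2\Big).
\]
If $|w_j-w_{j+1}|>\kappa_0$, this is at most $e^{-\kappa_0^2t_j/4}$. There are at most $(N+1)^2$ values of $w_j$, and $J=O(\log L)$. Descending from $j=J-1$ to $j=0$, we find that outside an event of probability $e^{-c\kappa_0^2n}$, every $j$ satisfies
\[
|w_j|\le(J+3)\kappa_0\le1/R_0\le n^{-1/3}.
\]

In particular, at least half of $Z_{0,t}(y,x)$ comes from paths with $S_{t-t_0}=z$, where $|z-x|\le t_0/R_0$. For such $z$, both $x-z$ and $x'-z$ are flat. Since $R_0^2\le t_0$, \eqref{eq:gauss} gives $q_{t_0}(x-z)\le Cq_{t_0}(x'-z)$. Hence $Z_{t-t_0,t}(z,x)\le CL^{2\eps/5}Z_{t-t_0,t}(z,x')$, and \eqref{eq:harnack} follows by summing over $z$.
\end{proof}

Let $u_0$ be the periodization of $4\varphi_r$, and define the periodic functions
\[
u_t(x)=\sum_{y\in\Lambda_0}u_0(y)Z_{0,t}(y,x),\qquad v_t(x)=\sum_yZ_{t,N}(x,y).
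\]
For every $t$, the sum of $u_tv_t$ over one period equals $Z_N(\varphi_r)$. Call a positive function $u$ \emph{$\eps$-regular} if $u(x)\le L^\eps e^{\kappa|x-x'|}u(x')$ for all $x,x'$.

\begin{proposition}\label{prop:reg}
With overwhelming probability, $v_t$ is $\eps$-regular for every $t\le N$. If $r\ge L^{1/2-\eps/4}$, the same is true of $u_t$.
\end{proposition}
\begin{proof}
We work on $\cW$ and treat $u_t$. The function $\log u_0$ is $\kappa_0$-Lipschitz. Given $x$, let $x_0$ be a nearest point of $\Lambda_0$.

If $1\le t<\log^6L$, then \eqref{eq:W} shows that $u_t(x)/u_0(x_0)$ lies between $L^{-\eps/4}$ and $L^{\eps/4}$.

If $\log^6L\le t\le n$, the displacements which are not flat contribute at most $Ct^2e^{\log^2L-\sqrt t/4}u_0(x_0)$ to $u_t(x)$ and to $q_t*u_0(x)$. This is a negligible fraction of the term $y=x_0$. So $u_t/(q_t*u_0)$ lies between $L^{-\eps/4}$ and $L^{\eps/4}$. Also $\log(q_t*u_0)$ is $\kappa_0$-Lipschitz. In both cases $u_t$ is $\eps$-regular.

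Let $t>n$. By \eqref{eq:up} and \eqref{eq:low}, the points with $|y-x|>3\kappa_0t$ contribute at most $e^{-\kappa_0^2t}$ times the term $y=x_0$. Applying \eqref{eq:harnack} to the other points gives $u_t(x)\le2L^{\eps/2}u_t(x')$ for $|x-x'|\le R_0$. Any two points are joined by at most $1+2|x-x'|/R_0$ such moves, and $2R_0^{-1}\log L\le\kappa$. So $u_t$ is $\eps$-regular.

This proof and that of Proposition \ref{prop:steep} use only \eqref{eq:W} and the composition rule for partition functions. Both are symmetric under time reversal. Since $v_N\equiv1$, the result for $v_t$ follows.
\end{proof}

\subsection{Measure of a single site}
Let $p_\zz$ be the probability that the polymer visits $\zz$, where sites which differ by a period are identified.

\begin{theorem}\label{thm:site}
Fix $k\ge3$ and $\delta>0$, and let $\delta_0$ be small enough. For the polymer started from $\varphi_r$,
\[
\sum_\zz\bE\,p_\zz^k\le CNL^{1-k+\delta}.
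\]
For the polymer started from the origin, the same bound holds after adding $C\sigma^{-2}$.
\end{theorem}
\begin{proof}
In the first case $p_{t,x}$ is proportional to $u_t(x)v_t(x)$. Comparing $x$ with the points within distance $1/\kappa$ gives $p_{t,x}\le CL^{-1+4\eps}$ w.o.p. Since $\sum_xp_{t,x}=1$, the claim follows for small $\eps$.

In the second case $p_{t,x}$ is proportional to $Z_{0,t}(0,x)v_t(x)$. Work on $\cW$ and on the event that all $v_t$ are $\eps/4$-regular. The exponential rate in that condition is $\kappa_1=L^{-1/2+\eps/4}\le n^{-1/2}$. We claim that
\begin{equation}\label{eq:pmax}
p_{t,x}\le L^{2\eps}/\min(t,L).
\end{equation}
This is trivial for $t<\log^6L$. For $\log^6L\le t\le n$, \eqref{eq:W} and \eqref{eq:gauss} give
\[
p_{t,x}\le CL^{\eps/2}\frac{e^{\kappa_1|x|}Z_{0,t}(0,x)}{\sum_{x'}e^{-\kappa_1|x'|}Z_{0,t}(0,x')}\le\frac{L^\eps}t .
\]
Let $t>n$. If $|x|>3\kappa_0t$, comparison with a point nearest to the origin shows that $p_{t,x}$ is negligible, by \eqref{eq:up} and \eqref{eq:low}. Otherwise \eqref{eq:harnack} gives $p_{t,x}\le CL^{3\eps/4}R_0^{-2}$. This proves \eqref{eq:pmax}. So for small $\eps$, the times after $t_*=\lfloor\sqrt L\rfloor$ contribute at most $C+CNL^{1-k+\delta}$.

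For the earlier times we use $p^k\le p^2$. Let $W(y)$ and $O(y)$ denote $W$ and $\sum a_\zz^2$ in Lemma \ref{lem:p2p}, for the endpoint $(t_*,y)$. Conditioning on $S_{t_*}$ and using Jensen's inequality,
\[
\sum_{t\le t_*}\sum_xp_{t,x}^2\le\frac{\sum_y\nu(y)W(y)O(y)}{\sum_y\nu(y)W(y)},
\]
where $\nu$ is the probability vector proportional to $q_{t_*}v_{t_*}$. It is independent of $W$ and $O$. The ratio never exceeds $t_*$. By \eqref{eq:W} and regularity, w.o.p.\ the endpoints which are not flat have negligible $\nu$-mass and contribute negligibly to the ratio. When $\nu$ gives mass at least $1/2$ to flat points, the reciprocal of the denominator is at most $4\sum_{y\text{ flat}}\nu(y)/W(y)$. H\"older's inequality and Lemma \ref{lem:p2p} now bound the expectation by $C\sigma^{-2}$.
\end{proof}

\section{Replacement of the lattice}\label{s:lattice}
All weights in this section are symmetric. We compare the polymer of variance $\sigma^2$, called \emph{coarse}, with an independent \emph{fine} polymer of length $4N$ and correlation length $4L$. The variance $\tilde\sigma^2$ of the latter satisfies
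\begin{equation}\label{eq:tune}
\tilde\sigma^{-2}-\sigma^{-2}=\pi^{-1}\log4 .
\end{equation}

\begin{proposition}\label{prop:refine}
For every $\delta>0$ there is $\delta_0>0$ such that, under \eqref{eq:range},
\[
d_4\big(\log Z^\sigma_N(\varphi_r),\ \log Z^{\tilde\sigma}_{4N}(\varphi_{2r})\big)\le CNL^{-2+\delta}.
\]
\end{proposition}

Rescale the fine walk so that its steps lie in $\{\pm\frac12\}^2$ and last a time $\frac14$. At integer times it lives on $\bZ^2$, which contains every $\Lambda_t$. A path may therefore switch from the coarse lattice to the fine one at any integer time. We write $\tilde q_t$ and $\tilde Z_{s,t}$ for the fine kernels in these units, and give both environments the period $2N^4$.

Fix a large integer $k_*$, let $\eta=1/(k_*+1)$, and let $\eps$ be much smaller than $\eta$. We write $U\lesssim V$ if $|U|\le CL^{C_0\eps}V$, where $C_0$ is an absolute constant. Lemma \ref{lem:mom} will be applied on both lattices with $\eta/2$ in place of $\eta$.

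\subsection{One and two walks}
Consider the partition function $\sum_zZ_{0,i}(x,z)\tilde Z_{i,i+j}(z,y)$, without periodization. Its mean is $e_{i,j}(y-x)$, where $e_{i,j}=q_i*\tilde q_j$. Let $\Gamma_{i,j}(x,x';y,y')$ be the covariance of its values at $(x,y)$ and $(x',y')$. The next lemma measures the effect of delaying the switch by one step. Part (b) is the only place where \eqref{eq:tune} is needed exactly. In the language of the Bose gas, \eqref{eq:tune} says that the two interactions have the same scattering length.

\begin{lemma}\label{lem:kernel}
Let $1\le\ell\le L^{1-\eta}$.
\begin{itemize}
\item[(a)] If $i\ge0$, $j\ge1$ and $\ell\le i+j\le2\ell$, then
\[
(e_{i+1,j}+e_{i,j+1})(z)\lesssim\ell^{-1}e^{-c|z|^2/\ell},\qquad(e_{i+1,j}-e_{i,j+1})(z)\lesssim\ell^{-3}e^{-c|z|^2/\ell}.
\]
\item[(b)] If $\{x,x',y,y'\}$ has diameter $d$, then
\[
(\Gamma_{\ell+1,\ell}-\Gamma_{\ell,\ell+1})(x,x';y,y')\lesssim\ell^{-4}e^{-cd^2/\ell}.
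\]
\end{itemize}
\end{lemma}
\begin{proof}
Each $e$ above is at most $e^{-c|z|^2/\ell}$. Only pairs of paths which meet contribute to $\Gamma$, and one path of such a pair must travel a distance $d/4$. So H\"older's inequality and \eqref{eq:mom1} give $0\le\Gamma\le Ce^{-cd^2/\ell}$. Since $\min(a,b)\le a^{1-\eps}b^\eps$, it suffices to prove the bounds without the Gaussian factors.

Let $\avg\cdot$ be the average over $p\in[-\pi,\pi]^2$, and let $|p|_*$ be the distance from $p$ to $\pi\bZ^2$. The Fourier transforms of $q_1$ and $\tilde q_1$ are $\phi=\cos p_1\cos p_2$ and $\tilde\phi=\cos^4(p_1/2)\cos^4(p_2/2)$. Both have modulus at most $e^{-c|p|_*^2}$, and $|(\phi-\tilde\phi)\tilde\phi|\le C|p|_*^4$. Fourier inversion proves (a).

By (a), the products of means in $\Gamma$ contribute $\lesssim\ell^{-4}$ to (b). So we may replace $\Gamma_{i,j}$ by the second moment kernel. We may also assume $\ell\ge L^{4\eps}$, since otherwise the bound is trivial.

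\smallskip\emph{Step 1: the relative walk.} Fix $z_0=x-x'$ and $z_1=y-y'$. The displacement of the center of mass ranges over a coset of $\bZ^2$. Take the Fourier transform in this displacement, with dual variable $k\in[-\pi,\pi]^2$. One step of the difference of two coarse walks, or of two fine walks, becomes a convolution operator $P$ on $2\bZ^2$, or $\tilde P$ on $\bZ^2$. Their symbols are
\[
\lambda(p)=\prod_{a=1,2}\frac{\cos k_a+\cos2p_a}2,\qquad\mu(p)=\prod_{a=1,2}\frac{\cos(k_a/2)+\cos p_a}2 .
\]
Let $\Pi$ be the projection on the origin, $T=P(1+\sigma^2\Pi)$ and $\tilde T=\tilde P(1+\tilde\sigma^2\Pi)$. Put $\psi_i(z)=T^i(z_0,z)$ and $\chi_s(z)=\tilde T^s(z,z_1)$. The transformed second moment kernel is
\[
H_{i,j}=\sum_{z\in2\bZ^2}\psi_i(z)\chi_{4j}(z).
\]

The entries of $T$ and $\tilde T$ are dominated in modulus by their values at $k=0$. By \eqref{eq:mom1}, their powers up to $10\ell$ have bounded absolute row and column sums. We also have $T^i(z,z'),\tilde T^i(z,z')\lesssim1/i$. This follows by summing \eqref{eq:mom2} over the positions of the center within $L^\eps\sqrt i$ of its start, the other positions being negligible.

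Let $n_a$ count the steps among the first $s$ at which the two fine walks make the same move in coordinate $a$. These are independent binomial variables. H\"older's inequality gives
\[
|\chi_s(z)|\le C\,\rE\Big[\prod_a\cos(k_a/2)^{n_a}\Big]^{c}\le Ce^{-c's|k|^2}.
\]
So the region $|k|>h:=L^\eps\ell^{-1/2}$ is negligible. The remaining region has area $\lesssim1/\ell$, and it suffices to prove
\begin{equation}\label{eq:Hgoal}
H_{\ell+1,\ell}-H_{\ell,\ell+1}\lesssim\ell^{-3}\qquad\text{for }|k|\le h .
\end{equation}

For such $k$, the operator $T$ is conjugate to the self-adjoint operator $\mathsf S=(1+\sigma^2\Pi)^{1/2}P(1+\sigma^2\Pi)^{1/2}$. We have $\lambda\ge-h^2$ with $h\le L^{-\eps}$, and $\|\mathsf S^{\ell}\|\le C$ by Schur's test. So the spectrum of $\mathsf S$ lies in $[-\frac12,1+C/\ell]$, and $\|(\mathsf S-1)\mathsf S^i\|\le C/i$ for $i\le5\ell$. Moreover, a column of $\mathsf S^i$ has squared norm $\mathsf S^{2i}(z,z)\lesssim1/i$. Splitting a power into three comparable factors gives
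\begin{equation}\label{eq:timereg}
(T^{i+1}-T^i)(z,z')\lesssim\ell^{-2}\qquad\text{for }\ell/4\le i\le5\ell .
\end{equation}
The same holds for $\tilde T$.

\smallskip\emph{Step 2: an identity.} Let $\hat\psi_i=\sum_z\psi_i(z)e^{\mathrm ip\cdot z}$ and $\hat\chi_s=\sum_z\chi_s(z)e^{-\mathrm ip\cdot z}$. Then $H_{i,j}=\langle\hat\psi_i\hat\chi_{4j}\rangle$, and
\[
\hat\psi_{i+1}=\lambda\hat\psi_i+\mathsf a_i,\quad\mathsf a_i=\sigma^2\langle\lambda\hat\psi_i\rangle,\qquad\quad\hat\chi_{s+1}=\mu(\hat\chi_s+\mathsf b_s),\quad\mathsf b_s=\tilde\sigma^2\avg{\hat\chi_s}.
\]
Here $\mathsf a_i=\sigma^2\psi_{i+1}(0)/(1+\sigma^2)$ and $\mathsf b_s=\tilde\sigma^2\chi_s(0)$. In the range of \eqref{eq:timereg}, these numbers are $\lesssim\ell^{-1}$ and their increments are $\lesssim\ell^{-2}$. Set
\[
U=\hat\psi_\ell,\qquad V=\hat\chi_{4\ell-1}+\mathsf b_{4\ell-1},\qquad\mathsf a=\mathsf a_\ell,\qquad\mathsf b=\mathsf b_{4\ell}.
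\]
The functions $U,V$ are bounded, $U$ is $\pi\bZ^2$-periodic, and $\hat\chi_{4\ell}=\mu V$. A subscript $0$ on a symbol will mean $k=0$. We have $|\lambda|\le e^{-c|p|_*^2}$, $|\mu|\le e^{-c|p|^2}$ and $|\lambda-\lambda_0|+|\mu-\mu_0|\le Ch^2$. Iterating the recursions $\lfloor\ell/2\rfloor$ times therefore gives
\begin{equation}\label{eq:UV}
U-\frac{\mathsf a}{1-\lambda_0}\lesssim\frac1{\ell^2|p|_*^4}\quad(|p|_*\ge h),\qquad V-\frac{\mathsf b}{1-\mu_0}\lesssim\frac1{\ell^2|p|^4}\quad(|p|\ge h).
\end{equation}
In particular $\avg{|U|}\lesssim1/\ell$.

Let $\nu=\mu+\mu^2+\mu^3+\mu^4$, and let $\bar\nu$ be its average over the four shifts by $\{0,\pi\}^2$. The recursion gives $\hat\chi_{4\ell+4}-\mu^5V-\mathsf b\nu\lesssim\ell^{-2}$. Also $\avg{\mu V}=\mathsf b/\tilde\sigma^2$, $\avg{\lambda U}=\mathsf a/\sigma^2$ and $\avg{\nu U}=\avg{\bar\nu U}$. Hence, up to an error $\lesssim\ell^{-3}$,
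\begin{equation}\label{eq:Hid}
H_{\ell+1,\ell}-H_{\ell,\ell+1}=\mathsf{ab}\,(\tilde\sigma^{-2}-\sigma^{-2})+\avg{\Phi UV}-\mathsf b\avg{\Psi U},
\end{equation}
where $\Phi=(\lambda-\mu^4)\mu$ and $\Psi=\bar\nu-\lambda$.

\smallskip\emph{Step 3: the cancellation.} All symbols are even in each of $k_1,k_2,p_1,p_2$. Both $\lambda$ and $\mu^4$ equal $1-|k|^2/4-|p|^2$ up to terms of fourth order. The function $\mu_0$ vanishes to second order at the nonzero points of $\pi\bZ^2\cap[-\pi,\pi]^2$. It follows that
\[
|\Phi_0|\le C|p|_*^2|p|^2,\quad|\Phi-\Phi_0|\le Ch^2(|p|^2+h^2),\quad|\Psi_0|\le C|p|_*^2,\quad|\Psi-\Psi_0|\le Ch^2 .
\]
Compare $\Phi UV-\mathsf b\Psi U$ with $\mathsf{ab}\,I(p)$, where $I$ is the bounded function
\[
I=\frac{\Phi_0}{(1-\lambda_0)(1-\mu_0)}-\frac{\Psi_0}{1-\lambda_0}=\frac{\nu_0-\bar\nu_0}{1-\lambda_0}+\frac{\lambda_0}{1-\lambda_0}-\frac{\mu_0}{1-\mu_0}.
\]
On $\{|p|_*<h\}$, which has area $\lesssim1/\ell$, both are $\lesssim\ell^{-2}$. Indeed, near the origin $|\Phi|\le Ch^4$, while near the other points of $\pi\bZ^2$ we have $|\Phi|\le Ch^2$ and $V\lesssim1/\ell$. On $\{|p|_*\ge h\}$, their difference is $\lesssim\ell^{-3}|p|_*^{-2}$ by \eqref{eq:UV}. So up to an error $\lesssim\ell^{-3}$, the right side of \eqref{eq:Hid} equals $\mathsf{ab}\,(\tilde\sigma^{-2}-\sigma^{-2}+\avg I)$.

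To compute $\avg I$, integrate over $\{|p|_*>\varrho\}$ and let $\varrho\to0$. The first of the three terms integrates to zero, by shift invariance. Since $\lambda_0(p)=\mu_0(2p)$, the second gives the integral of $\mu_0/(1-\mu_0)$ over $\{|p|>2\varrho\}$. Finally $1-\mu_0\sim|p|^2/4$ at the origin. Therefore
\[
\avg I=-\lim_{\varrho\to0}\frac1{4\pi^2}\int_{\varrho<|p|<2\varrho}\frac4{|p|^2}\,dp=-\frac{\log4}\pi .
\]
Together with \eqref{eq:tune}, this proves \eqref{eq:Hgoal}.
\end{proof}

\subsection{Nested strips}
Let $u_t$ be the forward function of the coarse polymer, and let $v_t(x)=\sum_y\tilde Z_{t,N}(x,y)$ be the backward function of the fine one. Take $\delta_0=\eps/4$. By Proposition \ref{prop:reg}, applied with $\eps/2$ on the fine lattice, w.o.p.\ all these functions are $\eps$-regular. Define
\[
Z^{[t]}=\sum_{x\in\Lambda_t}u_t(x)v_t(x).
\]
Here and below $x$ runs over one period, and other spatial variables run over the plane. The weights are bounded, so $|\log Z^{[t]}|\le CN$.

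Fix $0\le t\le N-2$ and put
\[
\tau=\min(t,N-1-t),\qquad\Delta=Z^{[t+1]}-Z^{[t]},\qquad M=\tfrac12\big(Z^{[t+1]}+Z^{[t]}\big).
\]
For $0\le k\le k_*$ let $\ell_k=\lfloor L^{k\eta}\rfloor$. For $k\ge1$ let $a_k=\max(0,t-\ell_k)$ and $b_k=\min(N,t+1+\ell_k)$. Let $\bE_k$ be the expectation over all weights with times in $(a_k,b_k]$, and let $\bE_0$ be the identity. Set
\[
\Delta_k=\bE_k\Delta,\qquad M_k=\bE_kM,\qquad V_k=\Cov_k(\Delta,M)=\tfrac12\big(\Var_kZ^{[t+1]}-\Var_kZ^{[t]}\big).
\]
Thus $V_0=0$. For $k\ge1$, with $i=t-a_k$ and $j=b_k-t-1$,
\begin{equation}\label{eq:Dk}
\Delta_k=\sum_{x,y}u_{a_k}(x)\,(e_{i+1,j}-e_{i,j+1})(y-x)\,v_{b_k}(y),
\end{equation}
and $M_k$ is given by the same formula with the average of the two kernels. If also $\ell=\ell_k\le\tau$, then, since the strip is much shorter than the period,
\begin{equation}\label{eq:Vk}
V_k=\frac12\sum_{x,x',y,y'}u_{a_k}(x)u_{a_k}(x')\,(\Gamma_{\ell+1,\ell}-\Gamma_{\ell,\ell+1})(x,x';y,y')\,v_{b_k}(y)v_{b_k}(y').
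\end{equation}
Let $\Omega_k$ be the event that $u_{a_k}$ and $v_{b_k}$ are $\eps$-regular. It depends only on weights outside the $k$-th strip.

For $0\le k<k_*$, the \emph{variables of level $k$} and their \emph{sizes} are as follows. The last one is included only when $\ell_k\le\tau$.
\[
\begin{array}{c|ccccc}
\text{variable}&M/M_{k+1}&M_k/M_{k+1}&\Delta/M_{k+1}&\Delta_k/M_{k+1}&V_k/M_{k+1}^2\\\hline
\text{size}&1&1&1&\ell_k^{-2}&(\ell_kL)^{-1}
\end{array}
\]
For such a variable we write $\bar U=U-\bE_{k+1}U$. Let $\rho_k=\ell_{k+1}/L$, and note that $\rho_k\le L^{-\eta}$.

\begin{lemma}\label{lem:local}
Let $U,U',U''$ be variables of level $k$ with sizes $s,s',s''$. On $\Omega_{k+1}$, with norms taken under $\bE_{k+1}$, for every $m$,
\[
\|U\|_m\lesssim s,\qquad\|\bar U\|_m\lesssim s\sqrt{\rho_k},\qquad\bE_{k+1}[\bar U\bar U'\bar U'']\lesssim ss's''\rho_k^2 .
\]
For $1\le k\le k_*$, on $\Omega_k$ we have $\Delta_k\lesssim\ell_k^{-2}M_k$, and also $V_k\lesssim(\ell_kL)^{-1}M_k^2$ if $\ell_k\le\tau$.
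\end{lemma}
\begin{proof}
Write $a=a_{k+1}$ and $b=b_{k+1}$. Extend $u_a$ to $\bZ^2$ using a nearest point of $\Lambda_a$, and put $\mathsf w(x)=u_a(x)v_b(x)/M_{k+1}$. Since $\kappa^2\ell_{k+1}\le1$, regularity gives $\sum_xu_a(x)v_b(x)\lesssim M_{k+1}$. Comparing $x$ with the points within distance $1/\kappa$, we obtain
\begin{equation}\label{eq:w}
\sum_x\mathsf w(x)\lesssim1,\qquad\max_x\mathsf w(x)\lesssim1/L .
\end{equation}
Inserting Lemma \ref{lem:kernel} into \eqref{eq:Dk} and \eqref{eq:Vk} proves the last assertion for the index $k+1$.

For $a\le a'\le t$ and $t+1\le b'\le b$, regularity and \eqref{eq:holder} give
\[
\|u_{a'}(x')\|_m\lesssim e^{\kappa|x-x'|}u_a(x),\qquad\|v_{b'}(y)\|_m\lesssim e^{\kappa|x-y|}v_b(x).
\]
Each of $M$ and $\Delta$ has the form $\sum u_t(x)\mathsf K(x,y)v_{t+1}(y)$, where $\mathsf K$ is bounded, has bounded range, and depends only on weights near $x$. Use this representation, or \eqref{eq:Dk} and \eqref{eq:Vk}, to write $U=\sum_xU_x$ according to the first summation variable. H\"older's inequality and Lemma \ref{lem:kernel} give
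\[
\|U_x\|_m\lesssim s\,\mathsf w(x).
\]
For example, in the case of $V_k$ the three free variables yield $\ell_k^{-4}\ell_k^3\mathsf w(x)^2\lesssim(\ell_kL)^{-1}\mathsf w(x)$.

Let $R=L^\eps\sqrt{\ell_{k+1}}$. Remove from $U_x$ all terms with an argument farther than $R/2$ from $x$. In the factors $u$ and $v$ of the remaining terms, remove the paths which leave the ball of radius $R$ about $x$ during $[a,b]$. By the Gaussian factors in Lemma \ref{lem:kernel} and by \eqref{eq:holder}, this changes $U_x$ by a negligible multiple of $\mathsf w(x)$ in every moment norm.

The truncated $U_x$ depends only on strip weights within distance $R$ of $x$. A joint cumulant of $j$ such terms vanishes unless all their base points lie within $2jR$ of the first. So by \eqref{eq:w}, the joint cumulant of $j\ge2$ truncated variables of sizes $s_1,\dots,s_j$ is at most $CL^{C_0j\eps}s_1\cdots s_j\rho_k^{j-1}$ in modulus. The case $j=3$ is the third bound. The second follows by expanding even moments in cumulants, since $j-1\ge j/2$.
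\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:refine}]
Let $f$ be a test function for $d_4$ and let $g=f\circ\log$. Then $|g^{(j)}(z)|\le Cz^{-j}$ for $1\le j\le4$. We first show that
\begin{equation}\label{eq:onestep}
\bE\big[g(Z^{[t+1]})-g(Z^{[t]})\big]\lesssim L^{2\eta}\Big(\frac1{L^2}+\frac1{(\tau+1)L}\Big).
\end{equation}

Let $\Omega$ be the event that all $\Omega_k$ occur, and that $U\lesssim s$ and $\bar U\lesssim s\sqrt{\rho_k}$ for every variable of every level. With a suitable $C_0$, Lemma \ref{lem:local} and Markov's inequality show that $\Omega$ holds w.o.p. Write $\bE^*$ for expectation restricted to $\Omega$. In \eqref{eq:onestep} we may replace $\bE$ by $\bE^*$.

We use the following observation twice. Let $F$ be a polynomial in the variables of level $k$ and their $\bE_{k+1}$-means, whose coefficients are bounded functions of $M_{k+1}$. Then
\begin{equation}\label{eq:switch}
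\bE^*[F]-\bE^*[\bE_{k+1}F]\quad\text{is negligible.}
\end{equation}
Indeed, the two expectations agree exactly on $\Omega_{k+1}$. The integrands have polynomially bounded second moments there, so $\Omega_{k+1}\setminus\Omega$ contributes negligibly.

Let $G(y)=g(M+y/2)-g(M-y/2)$, so that the difference in \eqref{eq:onestep} is $G(\Delta)$. On $\Omega$ every centered variable $\bar U$ is $o(1)$, because $\eps$ is much smaller than $\eta$. This justifies the Taylor expansions below. Since $\Delta_{k_*}/M_{k_*}\lesssim L^{-2+2\eta}$, up to an error of that order we have
\[
G(\Delta)=\sum_{k=0}^{k_*-1}\big[G(\Delta-\Delta_{k+1})-G(\Delta-\Delta_k)\big].
\]
Fix $k$, and put $c_j=M_{k+1}^jg^{(j)}(M_{k+1})$ and
\[
P=\frac{M-M_{k+1}}{M_{k+1}},\qquad P'=\frac{\Delta-\Delta_{k+1}}{M_{k+1}},\qquad Q=\frac{\Delta_k-\Delta_{k+1}}{M_{k+1}}.
\]
These are centered variables of level $k$, with sizes $1$, $1$ and $\ell_k^{-2}$. Integrate $G'$ and expand $g'$ about $M_{k+1}$. The $k$-th summand becomes
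\[
c_1Q+c_2QP+\frac{c_3}2\,Q\Big(P^2+\frac14\int_0^1(P'-\theta Q)^2d\theta\Big)+O\big(|Q|(|P|+|P'|+|Q|)^3\big).
\]
The first term has $\bE_{k+1}$-mean zero. The mean of the cubic term, and the remainder on $\Omega$, are both $\lesssim\ell_k^{-2}\rho_k^2\le CL^{-2+2\eta}$. By \eqref{eq:switch}, up to an error $\lesssim L^{-2+2\eta}$,
\[
\bE^*[G(\Delta)]=\sum_{k=0}^{k_*-1}\Theta_k,\qquad\Theta_k=\bE^*\big[g''(M_{k+1})\Cov_{k+1}(\Delta_k,M_k)\big].
\]
Lemma \ref{lem:local} gives
\begin{equation}\label{eq:crude}
\Theta_k\lesssim\ell_k^{-2}\rho_k\le CL^\eta/(\ell_kL).
\end{equation}

For small $k$ this is not enough, but those terms telescope. Let $j$ be the largest $k\le k_*$ with $\ell_k\le\tau$, and let $j=0$ if there is none. The law of total covariance says that $\Cov_{k+1}(\Delta_k,M_k)=V_{k+1}-\bE_{k+1}V_k$. For $k<j$, put $U=M_k/M_{k+1}$ and $U'=V_k/M_{k+1}^2$. On $\Omega$,
\[
\big(g''(M_k)-g''(M_{k+1})\big)V_k=c_3\bar UU'+O(\bar U^2|U'|).
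\]
The $\bE_{k+1}$-mean of the first term, and the remainder, are both $\lesssim\rho_k/(\ell_kL)\le CL^{-2+\eta}$. By \eqref{eq:switch}, up to an error of this order,
\[
\Theta_k=\bE^*[g''(M_{k+1})V_{k+1}]-\bE^*[g''(M_k)V_k].
\]
Summing over $k<j$ leaves $\bE^*[g''(M_j)V_j]\lesssim1/(\ell_jL)$. For $k\ge j$ we use \eqref{eq:crude}. Since $\ell_j\ge cL^{-\eta}\min(\tau+1,L)$, this proves \eqref{eq:onestep}.

It remains to treat the two ends. We have $Z^{[N]}=Z_N^\sigma(\varphi_r)$. Both $Z^{[N]}$ and $Z^{[N-1]}$ have the form $\sum_xu_{N-1}(x)\zeta_x$. Here the $\zeta_x\in[\frac12,2]$ have mean one and finite range of dependence, and are independent of $u_{N-1}$. By regularity and a second order expansion, replacing every $\zeta_x$ by $1$ changes the expectation of $g$ by $\lesssim1/L$. After this replacement the two sums coincide.

In the same way, at a cost $\lesssim1/L$, we average out the weights in the time interval $(0,1]$ in $Z^{[0]}$ and in $Z^{\tilde\sigma}_{4N}(\varphi_{2r})=\sum_{y\in\bZ^2}\varphi_r(y)v_0(y)$. Written as sums over the plane, these become $\sum_z\psi(z)v_1(z)$, where respectively
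\[
\psi(z)=4\sum_{y\in\Lambda_0}\varphi_r(y)\tilde q_1(z-y)\qquad\text{and}\qquad\psi(z)=\sum_{y\in\bZ^2}\varphi_r(y)\tilde q_1(z-y).
\]
The restriction of $4\tilde q_1$ to any coset of $2\bZ^2$ is a symmetric probability measure. So both functions equal $\varphi_r(z)(1+O(r^{-2}))$, and $r^{-2}\lesssim1/L$.

Adding all the errors, the distance in the proposition is $\lesssim L^{2\eta}(NL^{-2}+L^{-1}\log N)$. Since $N\ge L/A$, it suffices to take $\eta$, and then $\eps$, small in terms of $\delta$.
\end{proof}

\section{Proofs of the Main Theorems}\label{s:main}
\begin{proof}[Proof of Theorem \ref{thm:match}]
For $s\in[0,1]$, let each site independently use $\omega'_\zz$ with probability $s$, and $\omega_\zz$ otherwise. This mixed environment satisfies Assumption \ref{ass}. Let $Z$ be the partition function under consideration. Let $\bar Z_\zz$ and $\bar p_\zz$ be the values of $Z$ and $p_\zz$ when the weight at $\zz$ is set to $1$. If that weight is $y$, then $Z=\bar Z_\zz(1+(y-1)\bar p_\zz)$ and $p_\zz\ge\min(1,y)\bar p_\zz$. In particular, for each fixed $k$,
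\begin{equation}\label{eq:pbar}
\bE\,\bar p_\zz^k\le2\,\bE\,p_\zz^k .
\end{equation}
There are finitely many sites, so
\begin{equation}\label{eq:russo}
\frac d{ds}\bE f(\log Z)=\sum_\zz\bE\big[F_\zz(\omega'_\zz)-F_\zz(\omega_\zz)\big],\qquad F_\zz(y)=f\big(\log\bar Z_\zz+\log(1+(y-1)\bar p_\zz)\big).
\end{equation}
For a test function $f$ of $d_{K+1}$ we have $|F_\zz^{(K+1)}(y)|\le C\bar p_\zz^{K+1}\min(1,y)^{-K-1}$. Expand about $y=1$. The terms of order at most $K$ cancel. By \eqref{eq:weights} and \eqref{eq:pbar}, the derivative is at most $C\sigma^{K+1}\sum_\zz\bE\,p_\zz^{K+1}$ in modulus. Theorem \ref{thm:site} gives both bounds. Under \eqref{eq:regime} we have $NL^{-K}=N^{1-K/\hat\beta^2+o(1)}$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SHF}]
We may assume $\delta<1$. By Theorem \ref{thm:match} with $K=2$, we may also assume that the weights are symmetric. Let $Y_j$ be the averaged free energy with parameters $(4^jN,4^jL,2^jr)$ in place of $(N,L,r)$. These parameters satisfy \eqref{eq:range} for every $j$. Proposition \ref{prop:refine} gives
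\[
d_4(Y_j,Y_{j+1})\le C\,4^{-j(1-\delta)}NL^{-2+\delta}.
\]
So the laws of $Y_j$ form a Cauchy sequence for $d_1$. Their limit $Y$ satisfies $d_4(Y_0,Y)\le CNL^{-2+\delta}$. Along the sequence, $\vartheta$ and the ratio $r/\sqrt N$ stay fixed. Hence \eqref{eq:CSZ}, for the profile $\varphi_{r/\sqrt N}$, shows that $e^Y$ has the law of $\SHF^\vartheta(\varphi_{r/\sqrt N})$. For \eqref{eq:coupling}, take $r=\sqrt N$, $\delta<2-\hat\beta^2$, and optimal couplings for $d_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:point}]
Choose $\delta<2-\hat\beta^2$, and let $\delta_0$ be small enough for Theorem \ref{thm:SHF}. For every small $\eps<\delta_0$, the function $v_0(x)=Z_N(x)$ is $\eps$-regular w.o.p., and $\kappa r\to0$. Since $\varphi$ decays exponentially,
\[
|\log Z_N(\varphi_r)-\log Z_N|\le\eps\log L+C\qquad\text{w.o.p.}
\]
So the difference is $o(\log N)$ in probability, and Theorem \ref{thm:SHF} completes the proof.
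\end{proof}

For sharpness we need to know that the disorder is felt at the scale $L$. This is supplied by the following special case of a result of Berger, Caravenna and Turchi.

\begin{theorem}[{\cite[Theorem 2.2]{BCT25}}]\label{thm:BCT}
For symmetric weights, small $\sigma$ and all $N$, we have $\bE\min(Z_N,1)\le Ce^{-cN/L}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $Z$ be either $Z_N$ or $Z_N(\varphi_{\sqrt N})$, and let $h(s,\sigma)=\bE\log Z$ in the mixed environment above. Fix a small $\delta>0$. Let $\sigma_0>\sigma_1$ correspond to the correlation lengths $L_0=N^{1/\hat\beta^2}$ and $L_1=L_0^{1+\delta}$. We claim that, uniformly in $s$,
\begin{equation}\label{eq:ends}
h(s,\sigma_0)\le-cN/L_0,\qquad h(s,\sigma_1)\ge-NL_0^{-1-\delta/2}.
\end{equation}
For symmetric weights, Theorem \ref{thm:BCT} and Cauchy--Schwarz give $\bE\sqrt{Z_N}\le Ce^{-cN/L}$. Subadditivity of the square root and Jensen's inequality then give $\bE\log Z\le-cN/L+C\log N$. Theorem \ref{thm:match} with $K=2$ transfers this to the mixed environment, which proves the first bound. For $Z_N$, the second follows from \eqref{eq:low} with $\eps$ small in terms of $\delta$. Jensen's inequality extends it to $Z_N(\varphi_{\sqrt N})$.

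Let $\dot\omega$ be the $\sigma$-derivative of a weight $\omega$ of Type I or II. It has mean zero and bounded moments. So for $p\in[0,1]$,
\[
\big|\partial_\sigma\bE\log(1+(\omega-1)p)\big|=p^2\,\Big|\bE\,\frac{\dot\omega\,(\omega-1)}{1+(\omega-1)p}\Big|\le Cp^2 .
\]
Thus $|\partial_\sigma h|\le C\sum_\zz\bE\,\bar p_\zz^2$. By \eqref{eq:ends}, some $\sigma\in[\sigma_1,\sigma_0]$ satisfies $\int_0^1\sum_\zz\bE\,\bar p_\zz^2\,ds\ge cN/L_0$. We also have $\sum_\zz\bE\,\bar p_\zz\le2N$ by \eqref{eq:pbar}. H\"older's inequality gives
\[
\int_0^1\sum_\zz\bE\,\bar p_\zz^{K+1}\,ds\ge cNL_0^{-K}.
\]
Now take $f(x)=x$ in \eqref{eq:russo} and expand one order further:
\[
\partial_sh=\frac{(-1)^K}{K+1}\big(\bE\,\omega'^{K+1}-\bE\,\omega^{K+1}\big)\sum_\zz\bE\,\bar p_\zz^{K+1}+O\Big(\sum_\zz\bE\,\bar p_\zz^{K+2}\Big).
\]
By Theorem \ref{thm:site}, the error is $O(NL_0^{-K-1/2}+\log N)$. Since $\hat\beta^2>K$, it is of smaller order than the integral of the main term. Therefore
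\[
c\,\sigma^CNL_0^{-K}\le|h(1,\sigma)-h(0,\sigma)|\le CNL_0^{-K+\delta},
\]
where the upper bound comes from Theorem \ref{thm:match}. Letting $\delta\to0$ slowly with $N$ produces the sequence $\sigma_N$.

Finally, consider two Type I families with different laws of $\xi$. These laws are determined by their cumulants $\mathsf k_i$ and $\mathsf k_i'$, which first differ at some index $j\ge3$. We have
\[
\log\bE\,\omega^2=\sum_{i\ge2}(2^i-2)\frac{\mathsf k_i\beta^i}{i!},\qquad\log\bE\,\omega^3-3\log\bE\,\omega^2=\sum_{i\ge3}(3^i-3\cdot2^i+3)\frac{\mathsf k_i\beta^i}{i!}.
\]
Equality of the variances forces $\beta'=\beta+O(\beta^{j-1})$. The second series starts at order three, and $3^j-3\cdot2^j+3>0$. So $|\bE\,\omega^3-\bE\,\omega'^3|\asymp\sigma^j$, and the hypothesis holds with $K=2$.
\end{proof}

\end{document}
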